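# Continuous selections of solution maps of parametric quasiequilibrium problems in weak topologies

Claude

*Autonomous unpublished manuscript*

**Abstract** We study parametric vector quasiequilibrium problems on a bounded subset of a Banach space $X$ with its weak topology. The solution sets are assumed closed, and the conditions of Anh and Khanh for lower semicontinuity are imposed at every point of a metrizable parameter space. We determine how far their conclusion can be strengthened. For separable parameter spaces, every solution of every such problem lies on a weakly continuous selection of the solution map if and only if $X$ is an Asplund space with the point of continuity property. If the solution sets are weakly compact, the exact condition is that $X$ be Asplund. In each Asplund space without the point of continuity property we construct a solution map on $[0,1]$ that is Hausdorff continuous for the weak topology and has no weakly continuous selection. Solutions can always be approximated along subsequences, sequences or nets of parameters if and only if, respectively, $X$ contains no copy of $\ell_1$, $X$ is Asplund, or $X^*$ is separable.

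**Keywords** Parametric quasiequilibrium problems · Solution maps · Lower semicontinuity · Continuous selections · Weak topology · Asplund spaces · Point of continuity property

**Mathematics Subject Classification (2020)** 90C31 · 49J53 · 54C65 · 46B22

## 1 Introduction

Let $X$ be a real Banach space with closed unit ball $B_X$. Topological terms concerning $X$ refer to its **weak topology** unless the norm is mentioned. Boundedness, separability, $\operatorname{dist}$ and $\operatorname{diam}$ refer to the norm. Let $Y$ be a Hausdorff topological vector space, $\Lambda$ a metrizable space and $A\subseteq X$ a nonempty set. We are given $K:A\times\Lambda\to2^A$, $f:A\times A\times\Lambda\to Y$ and $\Gamma:A\times\Lambda\to2^Y$, whose values are closed proper subsets of $Y$ with nonempty interiors. The quasiequilibrium problem with parameter $\lambda\in\Lambda$ is

(QEP) Find $\bar x\in K(\bar x,\lambda)$ with $f(\bar x,y,\lambda)\in\Gamma(\bar x,\lambda)$ for every $y\in K(\bar x,\lambda)$.

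Its solution set is $S(\lambda)$. We write $S_1(\lambda)$ for the solution set when $\Gamma$ is replaced by $\operatorname{int}\Gamma$, and $E(\lambda)=\{x\in A\mid x\in K(x,\lambda)\}$.

Many sufficient conditions are known for lower semicontinuity of solution maps of this and related problems, see e.g. [2,3,15,20]. Anh and Khanh [3, Theorem 3.1] give one in arbitrary Hausdorff topological vector spaces, so weak topologies are allowed. Their concavity assumptions make closed solution sets convex. In a norm topology, Michael's theorem [17] would then give a continuous branch of solutions through each solution. It is natural to ask whether this improvement is possible in weak topologies.

A second question comes from [3, Sect. 1]. There, lower semicontinuity of a map $Q$ is identified with the following property: for each net $\lambda_\alpha\to\lambda_0$ and each $x_0\in Q(\lambda_0)$, there are $x_\alpha\in Q(\lambda_\alpha)$ with $x_\alpha\to x_0$. No subnet is taken, and in general this property is stronger than lower semicontinuity. We ask when solution maps have it.

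We answer both questions for *bounded regular problems* (Definition 1.1). These have a bounded set $A$ and closed solution sets, and satisfy the assumptions of [3, Theorem 3.1] at every parameter. Each conclusion below holds for all bounded regular problems in $X$ of the indicated kind exactly when $X$ satisfies the condition beside it.

| Conclusion for every solution | Exact condition on $X$ |
|---|---|
| approximation along a subsequence | $X$ contains no copy of $\ell_1$ |
| approximation along the whole sequence | $X$ is Asplund |
| approximation along the whole net | $X^*$ is separable |
| continuous branch ($\Lambda$ separable, $S$ compact-valued) | $X$ is Asplund |
| continuous branch ($\Lambda$ separable) | $X$ is Asplund and has the PCP |
| continuous branch ($\Lambda$ metrizable) | $X^*$ is separable and $X$ has the PCP |

Here PCP is the point of continuity property. In all our counterexamples $f$ is constant and $K$ is single-valued, so the obstructions already occur in parametric fixed-point problems.

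The fifth line also identifies the Banach spaces whose ball, in the weak topology, satisfies Michael's convex-valued selection theorem on $[0,1]$. The closest earlier results are the sufficient conditions of Corson and Lindenstrauss [5], Marciszewski [16], and Michael and Namioka (see [21, Theorem 5]), and the topological studies [11,19]. To our knowledge, the characterizations involving the Asplund property and the PCP are new. Remarks 2.1, 3.1 and 4.1 say which parts were known.

Section 2 treats approximation of solutions. Continuous selections are obtained in Sect. 3. Section 4 contains the main example and the characterization of selections, and Sect. 5 some particular cases. We end this section with the definitions and published results that we need.

A map $Q:\Lambda\to2^X$ is *lower semicontinuous* (lsc) if $\{\lambda\mid Q(\lambda)\cap U\ne\emptyset\}$ is open for every open $U$. A set-valued map is *upper semicontinuous* (usc) at a point if every open set containing its value there contains all nearby values. $Q$ is *Hausdorff continuous* if, for each $\lambda_0$ and each neighborhood $U$ of $0$, we have $Q(\lambda)\subseteq Q(\lambda_0)+U$ and $Q(\lambda_0)\subseteq Q(\lambda)+U$ for $\lambda$ near $\lambda_0$. We call $Q$ *admissible* if it is lsc with nonempty closed convex values. A *selection* of $Q$ is a map $u$ with $u(\lambda)\in Q(\lambda)$ for all $\lambda$.

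**Definition 1.1** (QEP) is *regular* if the following hold for every $\lambda\in\Lambda$.

(i) $E$ is lsc, $E(\lambda)$ is convex, and $K$ is usc and compact-valued at the points of $E(\lambda)\times\{\lambda\}$. For $x_1,x_2\in E(\lambda)$ and $t\in(0,1)$,
$$K((1-t)x_1+tx_2,\lambda)\subseteq(1-t)K(x_1,\lambda)+tK(x_2,\lambda).$$

(ii) The points $(x,y,\mu)$ with $f(x,y,\mu)\notin\operatorname{int}\Gamma(x,\mu)$ form a closed subset of $K(A,\Lambda)\times K(A,\Lambda)\times\Lambda$.

(iii) Let $t\in(0,1)$, and let $(x_1,y_1)$, $(x_2,y_2)$ and $(x,y)=(1-t)(x_1,y_1)+t(x_2,y_2)$ lie in $E(\lambda)\times K(A,\lambda)$. If $f(x_1,y_1,\lambda)\in\Gamma(x_1,\lambda)$ and $f(x_2,y_2,\lambda)\in\operatorname{int}\Gamma(x_2,\lambda)$, then $f(x,y,\lambda)\in\operatorname{int}\Gamma(x,\lambda)$.

(iv) $S_1(\lambda)\neq\emptyset$ and $S(\lambda)$ is closed in $X$.

The problem is *bounded* if $A$ is bounded.

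Apart from closedness of $S(\lambda)$, these are the assumptions of [3, Theorem 3.1] in the form used in its proof. The additional assumptions of [3, Theorem 3.2] make $S(\lambda)$ compact.

The space $X$ is *Asplund* if each of its separable subspaces has a separable dual. It has the *PCP* if each nonempty bounded set has nonempty relatively open subsets of arbitrarily small diameter. When $X^*$ is separable, we take $(g_i)_{i\geq1}$ norm dense in $B_{X^*}$ and put
$$|x|_w=\sum_i2^{-i}|g_i(x)|\le\|x\|.$$
This norm induces the weak topology on bounded sets.

Besides the classical theorems of Goldstine, Kaplansky, Krein and Schur (see [10]), we use the following facts.

**(F1)** [17,18] An lsc map from $\Lambda$ to the nonempty closed convex subsets of a Banach space, with its norm topology, has a continuous selection. An lsc map from $\Lambda$ to the nonempty closed subsets of a completely metrizable space contains an lsc map with nonempty compact values.

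**(F2)** [9, Theorem A] If $X^*$ is separable, then $B_X$ is completely metrizable if and only if $X$ has the PCP.

**(F3)** [6, Theorem 2.3] If $X$ is Asplund, there is a family $\mathcal A$ of pairs $(V,G)$ of norm closed separable subspaces $V\subseteq X$, $G\subseteq X^*$ such that $g\mapsto g|_V$ is an isometry of $G$ onto $V^*$. Every pair of separable sets is contained in a member of $\mathcal A$. The norm closure of the union of an increasing sequence in $\mathcal A$ belongs to $\mathcal A$.

**(F4)** (Stegall's construction [22], with functionals extended by the Hahn–Banach theorem.) If $X$ is not Asplund, there are $v_s\in2B_X$, indexed by the finite words $s$ in the letters $0,1$, and $g_\tau\in B_{X^*}$, indexed by the infinite words, with the following property: $|g_\tau(v_s)-1|\le1/8$ if $\tau$ begins with $s$, and $|g_\tau(v_s)|\le1/8$ otherwise.

**(F5)** ([4], see [12, Theorem 1.9].) If $X$ contains no isomorphic copy of $\ell_1$, each point in the closure of a bounded set is the limit of a sequence from that set.

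**(F6)** ([1], see [10, Chap. 13].) If $X$ is the closed linear span of a compact set, there is $M\subseteq X$ with dense linear span such that each $g\in X^*$ is nonzero at only countably many points of $M$.

## 2 Lower semicontinuity of solution maps along sequences and nets

We first confirm that the conclusion of [3, Theorem 3.1] holds for regular problems when lower semicontinuity is defined by open sets. The argument is that of [3], written without nets.

**Lemma 2.1** *The solution map of a regular problem is admissible.*

*Proof* Let $x_0\in S_1(\lambda_0)$. The compact set $\{x_0\}\times K(x_0,\lambda_0)\times\{\lambda_0\}$ misses the closed set in (ii). So does some open neighborhood $U\times U'\times N$ of it. Since $K$ is usc at $(x_0,\lambda_0)$, we may shrink $U$ and $N$ so that $K(U\cap A,N)\subseteq U'$. Then $E(\lambda)\cap U\subseteq S_1(\lambda)$ for $\lambda\in N$. As $E$ is lsc, so is $S_1$.

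By (i) and (iii), $(1-t)x_1+tx_2\in S_1(\lambda)$ whenever $x_1\in S(\lambda)$, $x_2\in S_1(\lambda)$ and $0<t<1$. Thus $S_1(\lambda)$ is convex, and by (iv) its closure is $S(\lambda)$. Taking closures of the values preserves convexity and lower semicontinuity. □

Our examples have a common form. Let $Q:\Lambda\to2^A$ be admissible. Suppose that $\kappa:A\times\Lambda\to A$ satisfies
$$\kappa(x,\lambda)=x\iff x\in Q(\lambda),\tag{1}$$
and is continuous at every $(x,\lambda)$ with $x\in Q(\lambda)$. Put $K=\{\kappa\}$, $Y=\mathbb R$, $\Gamma\equiv[0,\infty)$ and $f\equiv1$. Then $S=S_1=E=Q$ and $K(x,\lambda)=\{x\}$ on $E(\lambda)$, so the problem is regular. We call it the *problem generated by* $\kappa$.

**Lemma 2.2** *Let $C_1,C_2,\dots$ be nonempty norm compact convex sets such that each neighborhood of $0$ meets all but finitely many of them. Let $A$ be the closed convex hull of $\{0\}\cup\bigcup_nC_n$ and $\Lambda=[0,1]$. Then there is a regular problem with norm compact solution sets, $S(0)=\{0\}$ and $S(1/n)=C_n$.*

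*Proof* Put $Q(0)=\{0\}$ and
$$Q\Big(\frac{1-t}{n+1}+\frac tn\Big)=(1-t)C_{n+1}+tC_n,\qquad 0\le t\le1.$$
On $(0,1]$ this map is continuous for the Hausdorff distance of the norm. A convex neighborhood of $0$ that meets $C_n$ and $C_{n+1}$ meets all the intermediate values. Hence $Q$ is admissible.

Since $A$ is separable, some sequence $(g_i)$ in $B_{X^*}$ separates its points. The function
$$\rho(x,\lambda)=\min_{y\in Q(\lambda)}\sum_{i\ge1}2^{-i}\min\{1,|g_i(x-y)|\}$$
is continuous on $A\times(0,1]$ and vanishes exactly when $x\in Q(\lambda)$. Choose $p(\lambda)\in Q(\lambda)$, put $\kappa(x,0)=0$, and for $\lambda>0$ put
$$\kappa(x,\lambda)=(1-\theta)x+\theta p(\lambda),\qquad\theta=\frac{\lambda\rho(x,\lambda)}{1+\|p(\lambda)\|}.$$
Then (1) holds. If $(x,\lambda)\to(x_0,\lambda_0)$ with $\lambda>0$ and $x_0\in Q(\lambda_0)$, then $\lambda\rho(x,\lambda)\to0$. So $\theta\to0$, $\theta\|p(\lambda)\|\to0$ and $\kappa(x,\lambda)\to x_0$. The problem generated by $\kappa$ is as required. □

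The next lemma is our tool for passing to separable subspaces.

**Lemma 2.3** *Let $X$ be Asplund, and let a separable set $C(W)\subseteq X$ be assigned to each convex open $W\subseteq X$. Then there are $(V,G)\in\mathcal A$ and a family $\mathcal W$ of convex open sets such that $C(W)\subseteq V$ for all $W\in\mathcal W$, and the sets $W\cap B_X$, $W\in\mathcal W$, form a base of the topology $\sigma(X,G)$ on $B_X$.*

*Proof* We choose increasing pairs $(V_i,G_i)\in\mathcal A$ and increasing countable norm dense sets $D_i\subseteq G_i$. Let $\mathcal W_i$ be the countable family of finite intersections of sets $\{x\mid g(x)>c\}$ with $g\in D_i$ and $c\in\mathbb Q$. By (F3) we can require that $V_{i+1}$ contain $C(W)$ for all $W\in\mathcal W_i$. Let $V$ and $G$ be the norm closures of $\bigcup V_i$ and $\bigcup G_i$, and let $\mathcal W=\bigcup\mathcal W_i$. This family gives a base because $\bigcup D_i$ is norm dense in $G$ and $B_X$ is bounded. □

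**Theorem 2.1** *Consider the following statements, each required for all bounded regular problems in $X$, all $\lambda_0$ and all $x_0\in S(\lambda_0)$.*

(a) *For each sequence $\lambda_n\to\lambda_0$ there are a subsequence $(\lambda_{n_k})$ and $x_k\in S(\lambda_{n_k})$ with $x_k\to x_0$.*

(b) *For each sequence $\lambda_n\to\lambda_0$ there are $x_n\in S(\lambda_n)$ with $x_n\to x_0$.*

(c) *For each net $\lambda_\alpha\to\lambda_0$ there are $x_\alpha\in S(\lambda_\alpha)$ with $x_\alpha\to x_0$.*

*Then (a) holds if and only if $X$ contains no isomorphic copy of $\ell_1$, (b) holds if and only if $X$ is Asplund, and (c) holds if and only if $X^*$ is separable. If (a) or (b) fails, it fails at $\lambda_0=0$ for a problem with $\Lambda=[0,1]$, $S(0)=\{0\}$ and norm compact solution sets.*

*Proof* **Sufficiency.** We may assume $A\subseteq B_X$. By Lemma 2.1, $S$ is admissible.

(a) If $x_0\in S(\lambda_n)$ for infinitely many $n$, we are done. Otherwise discard those $n$. By lower semicontinuity and (F5), a sequence in $\bigcup_nS(\lambda_n)$ converges to $x_0$. Each $S(\lambda_n)$ is closed and misses $x_0$, so it contains only finitely many terms. This gives the subsequence.

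(b) Let $C(W)$ consist of $x_0$ and one point from each nonempty set $S(\lambda_n)\cap W$. Apply Lemma 2.3. The weak topology of $V$ is $\sigma(V,G)$. So each neighborhood $U$ of $x_0$ in $B_V$ contains $W\cap B_V$ for some $W\in\mathcal W$ with $x_0\in W$. For large $n$, the set $S(\lambda_n)$ meets $W$, hence meets $W\cap V$, and hence meets $U$. Since $B_V$ is metrizable, we can choose $x_n\in S(\lambda_n)$ converging to $x_0$.

(c) The numbers $\delta_\alpha=\inf\{|x-x_0|_w\mid x\in S(\lambda_\alpha)\}$ tend to $0$. Choose $x_\alpha\in S(\lambda_\alpha)$ with $|x_\alpha-x_0|_w\le2\delta_\alpha$. When $\delta_\alpha=0$, this is possible because $S(\lambda_\alpha)$ is closed.

**Necessity.** Bounded sets are totally bounded in the weak topology. Thus, for a bounded family $(v_i)$ and a neighborhood $U$ of $0$,
$$\text{there is a finite set }I\text{ such that each }v_i\text{ lies in }v_j+U\text{ for some }j\in I.\tag{2}$$

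(a) Let $(v_n)$ be equivalent to the unit vector basis of $\ell_1$, and put $C_n=v_{n+1}-\operatorname{conv}\{v_1,\dots,v_n\}$. By (2), Lemma 2.2 applies and gives a bounded problem. The norm is bounded away from zero on $\bigcup C_n$. By Schur's theorem, no sequence in this union converges to $0$.

(b) Suppose that $X$ is not Asplund, and take $v_s$ and $g_\tau$ from (F4). Write $\ell(s)$ for the length of $s$, and $s0$, $s1$ for its two extensions by one letter. Put
$$C_s=v_{s0}-\operatorname{conv}\{v_t\mid\ell(t)\le\ell(s)\}.$$
By (2), each neighborhood of $0$ meets $C_s$ for all sufficiently long $s$. So Lemma 2.2 applies to any enumeration of these sets, and gives a bounded problem.

Choose arbitrary points $x_s=v_{s0}-\sum_t\theta_{s,t}v_t\in C_s$. Let $c_s\in[0,1]$ be the sum of the weights $\theta_{s,t}$ over the initial segments $t$ of $s$, including $s$ itself. By (F4),
$$|g_\tau(x_s)-(1-c_s)|\le\tfrac14\ \text{ if $\tau$ begins with }s0,\qquad|g_\tau(x_s)+c_s|\le\tfrac14\ \text{ if $\tau$ begins with }s1.$$
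Build $\tau$ from the empty word, passing from $s$ to $s0$ if $c_s\le1/2$ and to $s1$ otherwise. Then $|g_\tau(x_s)|\ge1/4$ for every initial segment $s$ of $\tau$. Hence the chosen points do not converge to $0$.

(c) Let $X^*$ be nonseparable. If $X$ is separable, it is not Asplund, and (b) already fails. So let $X$ be nonseparable. By recursion on $\alpha<\omega_1$, choose $g_\alpha\in B_{X^*}$ and $v_\alpha\in B_X$ with $g_\alpha(v_\alpha)\ge1/2$ and $g_\alpha(v_\beta)=0$ for $\beta<\alpha$. Choose also distinct numbers $r_\alpha\in[0,1]$.

For a two-element set $q=\{\alpha,\beta\}\subseteq\omega_1$, put $g_q=g_\alpha+g_\beta$ and $d_q=|r_\alpha-r_\beta|$. Let $\Lambda$ consist of all these sets and one more point $\lambda_0$. The distance from $q$ to $\lambda_0$ is $d_q$, and the distance between distinct $q,q'$ is $d_q+d_{q'}$. Only $\lambda_0$ is not isolated. Put $A=B_X$ and
$$Q(\lambda_0)=\{0\},\qquad Q(q)=\{x\in B_X\mid g_q(x)=1/8\}.$$
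These sets are nonempty since $g_q(v_{\min q})\ge1/2$.

Let $q\ne q'$, and let $\gamma$ be the least element of their symmetric difference. Evaluating at $v_\gamma$ gives $\|g_q-g_{q'}\|\ge1/2$. Hence, for a finite-dimensional subspace $F\subseteq X^*$, we have $\operatorname{dist}(g_q,F)>1/8$ for all but finitely many $q$. This distance is the norm of $g_q$ on $F_\perp=\bigcap_{g\in F}\ker g$, so for these $q$ the set $Q(q)$ meets $F_\perp$. Each neighborhood of $0$ contains some $F_\perp$. Thus $Q$ is admissible.

Choose $p_q\in Q(q)$ and put
$$\kappa(x,\lambda_0)=0,\qquad\kappa(x,q)=x+\tfrac13d_q\,|g_q(x)-\tfrac18|\,(p_q-x).$$
This map generates a bounded regular problem with $S=Q$.

Order the sets $q$ by letting $q'$ come after $q$ when $d_{q'}<d_q$. They form a net converging to $\lambda_0$. Suppose that $x_q\in Q(q)$ and $x_q\to0$. For each $\alpha$ there is an integer $n(\alpha)$ such that $|g_\alpha(x_q)|<1/16$ whenever $d_q<1/n(\alpha)$. Infinitely many $\alpha$ share one value $n$, and two of them form a set $q$ with $d_q<1/n$. Then $g_q(x_q)<1/8$, a contradiction. □

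*Remark 2.1* Feng, Gruenhage and Shen [11] study the topological spaces in which all lsc maps on a convergent sequence have continuous selections, and give spaces in which this fails. The sufficiency parts of (a) and (c) are direct consequences of known facts, and the countable reduction in (b) resembles [11, Proposition 4.1]. The contribution of Theorem 2.1 is that the three conditions are exact, even for convex values. The counterexamples for (a) and (b) also satisfy the additional assumptions of [3, Theorem 3.2].

Without boundedness of $A$, even (a) fails in every infinite-dimensional space, including $\ell_2$.

*Example 2.1* Choose unit vectors $v_n$ with $\operatorname{dist}(v_{n+1},F_n)\ge1/2$, where $F_n=\operatorname{span}\{v_1,\dots,v_n\}$. Put $C_n=nv_{n+1}+n^2B_{F_n}$. Let $T:X\to\mathbb R^m$ be linear and continuous. The spaces $T(F_n)$ are constant from some index $l$ on, so there is $c>0$ with $Tv_{n+1}\in T(cB_{F_l})$ for all $n$. Hence $C_n$ meets $\ker T$ for $n\ge\max\{l,c\}$, and Lemma 2.2 applies. Every point of $S(1/n)=C_n$ has norm at least $n/2$. So no subsequence of solutions converges.

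## 3 Continuous selections of solution maps

In a nonseparable space, the difficulty is to find one separable subspace that meets all the solution sets, of which there may be uncountably many. We first find one that comes arbitrarily close to each of them.

**Lemma 3.1** *Let $\Lambda$ be separable and $Q:\Lambda\to2^{B_X}$ admissible. Assume that*

(a) *the values of $Q$ are compact, or*

(b) *$X$ has the PCP.*

*Then for each convex open $W$ there is a separable subspace $C(W)$ such that $\operatorname{dist}(Q(\lambda)\cap W,C(W))=0$ whenever $Q(\lambda)\cap W\ne\emptyset$.*

*Proof* It suffices to find, for each $\delta>0$, a separable subspace for which all these distances are at most $\delta$.

(a) Let $(\mu_i)$ be dense in $\Lambda$. By lower semicontinuity, the closed span of the compact set $\{0\}\cup\bigcup_ii^{-1}Q(\mu_i)$ contains every value of $Q$. We replace $X$ by this span and take $M$ from (F6).

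Suppose that no separable subspace works for $\delta$. We choose $\lambda_\xi\in\Lambda$ and $g_\xi\in B_{X^*}$ by recursion on $\xi<\omega_1$. The closed span $C_\xi$ of
$$\{v\in M\mid g_\eta(v)\ne0\text{ for some }\eta<\xi\}$$
is separable. So some nonempty set $Q(\lambda_\xi)\cap W$ is at distance more than $\delta$ from $C_\xi$. This set is convex. By separation, there is $g_\xi$ of norm one with
$$g_\xi=0\ \text{ on }C_\xi,\qquad g_\xi\ge\delta\ \text{ on }Q(\lambda_\xi)\cap W.\tag{3}$$
At each point of $M$ at most one $g_\xi$ is nonzero. Consequently
$$g_{\xi_n}(x)\to0\quad\text{for every }x\in X\text{ and all distinct }\xi_1,\xi_2,\dots\tag{4}$$

For a finite $F\subseteq\omega_1$, consider the open set
$$U(F)=\{\lambda\mid\text{some }x\in Q(\lambda)\cap W\text{ has }g_\xi(x)>\delta/2\text{ for all }\xi\in F\}.$$
Since $\Lambda$ has a countable base, there is a countable $I(F)\subseteq\omega_1\setminus F$ with
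$$\bigcup_{\xi\in I(F)}U(F\cup\{\xi\})=\bigcup_{\xi\notin F}U(F\cup\{\xi\}).$$
Take a countable set $I$ that contains $I(F)$ for all its finite subsets $F$, and take $\eta\in\omega_1\setminus I$.

We have $\lambda_\eta\in U(\emptyset)$. If $F\subseteq I$ and $\lambda_\eta\in U(F)$, then $\lambda_\eta\in U(F\cup\{\eta\})$ by (3). Hence $\lambda_\eta\in U(F\cup\{\xi\})$ for some $\xi\in I\setminus F$. By induction there are distinct $\xi_1,\xi_2,\dots$ with $\lambda_\eta\in U(\{\xi_1,\dots,\xi_n\})$ for every $n$. Compactness of $Q(\lambda_\eta)$ gives a point $x$ with $g_{\xi_n}(x)\ge\delta/2$ for all $n$. This contradicts (4).

(b) Repeated use of the PCP gives an increasing transfinite sequence of relatively open sets $O_\alpha\subseteq B_X$ with $\operatorname{diam}(O_{\alpha+1}\setminus O_\alpha)\le\delta$. It starts at $\emptyset$, takes unions at limit ordinals and ends at $B_X$. The sets
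$$U_\alpha=\{\lambda\mid Q(\lambda)\cap W\cap O_\alpha\ne\emptyset\}$$
are open and increasing. Since $\Lambda$ has a countable base, $U_{\alpha+1}\ne U_\alpha$ for only countably many $\alpha$. For each of them choose $c_\alpha\in O_{\alpha+1}\setminus O_\alpha$.

If $Q(\lambda)$ meets $W$, then $\lambda\in U_{\alpha+1}\setminus U_\alpha$ for some $\alpha$. So $Q(\lambda)\cap W$ meets $O_{\alpha+1}\setminus O_\alpha$, and has a point within $\delta$ of $c_\alpha$. The span of the points $c_\alpha$ is as required. □

**Theorem 3.1** *Let $X$ be Asplund and $Q:\Lambda\to2^{B_X}$ admissible. Assume that $\Lambda$ or $X$ is separable, and that (a) or (b) of Lemma 3.1 holds. Then for every $\lambda_0$ and every $x_0\in Q(\lambda_0)$ there is a continuous selection $u$ of $Q$ with $u(\lambda_0)=x_0$. The same holds with the solution map of any bounded regular problem in place of $Q$.*

*Proof* The last sentence follows from Lemma 2.1 by scaling. Replacing $Q(\lambda_0)$ by $\{x_0\}$ preserves the assumptions, so it suffices to find one continuous selection.

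*Step 1: $X$ is separable.* Then $X^*$ is separable. In case (a), the values of $Q$ are compact, hence closed, in the completion of $(X,|\cdot|_w)$, and (F1) gives a selection. In case (b), (F1) and (F2) give an lsc map $H$ with nonempty compact values $H(\lambda)\subseteq Q(\lambda)$. The map $\lambda\mapsto\operatorname{cl}\operatorname{conv}H(\lambda)\subseteq Q(\lambda)$ is admissible, and its values are compact by Krein's theorem. So case (a) applies.

*Step 2: a separable subspace.* Now let $\Lambda$ be separable. Apply Lemma 2.3 to the subspaces $C(W)$ of Lemma 3.1. Define $\pi:X\to V^{**}$ by $\pi(x)(g|_V)=g(x)$ for $g\in G$. This linear map has norm at most one and is the identity on $V$. It is continuous from $\sigma(X,G)$ to the weak* topology.

Let $R(\lambda)$ be the weak* closure of $\pi(Q(\lambda))$. With the weak* topology it is compact and metrizable, since $V^*$ is separable. We claim that for each $z\in R(\lambda)$ there are sequences with
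$$x_n\in Q(\lambda),\qquad v_n\in V,\qquad\|x_n-v_n\|\to0,\qquad\pi(x_n)\to z\ \text{ weak}^*.\tag{5}$$
Indeed, let $O$ be a weak* open neighborhood of $z$. Then $\pi^{-1}(O)$ contains $W\cap B_X$ for some $W\in\mathcal W$ that meets $Q(\lambda)$. Since $C(W)\subseteq V$, the set $Q(\lambda)\cap W$ has points arbitrarily close to $V$. Letting $O$ run through a countable base at $z$ in $B_{V^{**}}$ proves the claim.

If $z\in V$ in (5), then $v_n=\pi(v_n)\to z$ weakly in $V$. So $x_n\to z$, and $z\in Q(\lambda)$. Therefore
$$R(\lambda)\cap V=Q(\lambda)\cap V.\tag{6}$$

*Step 3: $R(\lambda)\cap V$ is weak* dense in $R(\lambda)$.* In case (a), the sequence $(x_n)$ in (5) has a cluster point $x$. It is also a cluster point of $(v_n)$. So $x\in V$ and $z=\pi(x)=x$.

In case (b), $V$ has the PCP. By (F2), $B_V$ is a $G_\delta$ subset of $B_{V^{**}}$ in the weak* topology. Hence $V^{**}\setminus V=\bigcup_{m\ge1}N_m$ with each $N_m$ weak* compact. Consider the countably many weak* closed sets
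$$L=\{z\in V^{**}\mid z+v+rB_{V^{**}}\subseteq N_m\},$$
where $m\ge1$, $r>0$ is rational, and $v$ ranges over a countable norm dense subset of $V$. Every point of such a set $L$ is at distance at least $r$ from $V$.

These sets cover $V^{**}\setminus V$. Indeed, for $z\notin V$ the norm closed sets $\{v\in V\mid z+v\in N_m\}$ cover $V$. By Baire's theorem, one of them contains a ball $v+rB_V$ with $v$ and $r$ as above. Goldstine's theorem then gives $z+v+rB_{V^{**}}\subseteq N_m$.

In (5) we have $\operatorname{dist}(\pi(x_n),V)\to0$, so $\pi(x_n)$ eventually lies outside any given $L$. Thus each $L\cap R(\lambda)$ is nowhere dense in $R(\lambda)$. Baire's theorem in $R(\lambda)$ gives the required density.

*Step 4.* By (6) and Step 3, the set $Q(\lambda)\cap V$ is nonempty. It meets a weak* open set $O\subseteq V^{**}$ exactly when $R(\lambda)$ does, that is, exactly when $Q(\lambda)$ meets the open set $\pi^{-1}(O)$. So $\lambda\mapsto Q(\lambda)\cap V$ is admissible in $V$, and compact-valued in case (a). Step 1, applied in $V$, finishes the proof. □

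*Remark 3.1* Step 1 is known in substance: it combines (F2) with the argument behind the theorem of Michael and Namioka [21, Lemma 5 and Theorem 5]. For reflexive $X$ and separable $\Lambda$, the conclusion is contained in [16], which extends [5]. Lemma 3.1(a) is a Lindelöf argument in the manner of [5]. The covering in Step 3 by sets at positive distance from $V$ goes back to Ghoussoub and Maurey [13]. The main addition is case (b) for nonseparable $X$, where the ball is not metrizable and the values need not be compact.

## 4 Continuous solution maps without continuous selections

Theorem 2.1(b) shows that the Asplund property is needed in Theorem 3.1. We now show that the PCP is needed when the values are not compact, even if $K$ is continuous and $S$ is Hausdorff continuous.

**Theorem 4.1** *Let $X$ be an Asplund space without the PCP. There is a bounded regular problem with $\Lambda=[0,1]$ such that*

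(i) *$A$ is closed and convex, and $K$ is single-valued and continuous on $A\times\Lambda$;*

(ii) *$S$ is Hausdorff continuous and has a closed graph;*

(iii) *$S$ has no continuous selection on any neighborhood of $0$.*

In the construction, a solution describes a unit mass moving along a branch of a tree. The whole mass may stop at any level, and this keeps the solution sets inside $X$. However, the amount that may stop is limited by one coordinate of a probability vector, which a continuous selection must almost fix one level earlier. The parameter then picks a small coordinate, so almost all the mass has to move on.

*Proof* *Step 1: a tree.* There are $r>0$ and a nonempty $Z'\subseteq B_X$ whose nonempty relatively open subsets all have diameter greater than $8r$. In particular $r<1$. Each $z\in Z'$ lies in the closure of $Z'\setminus(z+4rB_X)$. By Kaplansky's theorem, it lies in the closure of a countable part of that set. Iterating from one point, we obtain a countable $Z\subseteq Z'$ whose nonempty relatively open subsets have diameter greater than $4r$.

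Replace $X$ by the closed span of $Z$. Then $X$ is infinite-dimensional and $X^*$ is separable. Fix the norm $|\cdot|_w$ and a norm dense sequence $(y_n)_{n\ge1}$ in $X$.

Every nonempty relatively open $U\subseteq Z$ has a point at distance more than $r$ from any given finite-dimensional subspace. Otherwise $U$ would be covered by finitely many closed balls of radius $2r$. These balls are weakly closed, so one of them would contain a nonempty relatively open subset of $U$, of diameter at most $4r$.

For $\sigma\subseteq\mathbb N=\{1,2,\dots\}$, list its elements as $k_1<k_2<\cdots$. Put $k_0=0$, $\sigma_0=\emptyset$ and $\sigma_n=\{k_1,\dots,k_n\}$. By the previous paragraph we can choose points $z_\sigma\in Z$, for all finite $\sigma$, so that whenever $\sigma$ has $n\ge1$ elements,
$$|z_\sigma-z_{\sigma_{n-1}}|_w\le3^{-k_n},\qquad\operatorname{dist}\big(z_\sigma,\operatorname{span}\{y_n,z_{\sigma_0},\dots,z_{\sigma_{n-1}}\}\big)>r.\tag{7}$$

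Choose positive integers $m_n$ with $\sum_{n\ge1}1/m_n\le r/16$. Choose vectors $e_{n,j}$, for $n\ge1$ and $0\le j<m_n$, of norm $r/6$ and linearly independent modulo the linear span of $Z$. This is possible because $X$ has uncountable algebraic dimension.

*Step 2: the sets.* Let $\sigma$ have $N\le\infty$ elements, and let $j_n$ be the residue of $k_n$ modulo $m_n$. Let $P_\sigma$ be the set of pairs $(a,p)$ of the following kind. The first entry consists of $a_0=1$ and numbers $a_n\ge0$ for $1\le n\le N$. The second consists of probability vectors $p_n=(p_{n,j})_{0\le j<m_n}$ for $1\le n\le N+1$. They satisfy
$$0\le a_{n-1}-a_n\le p_{n,j_n}\qquad(1\le n\le N).\tag{8}$$
If $N=\infty$, the index $n$ runs over all positive integers, and we also require $a_n=0$ for large $n$. The set $P_\sigma$ is convex. Define an affine map on it by
$$x_\sigma(a,p)=z_\emptyset+\sum_{n=1}^Na_n(z_{\sigma_n}-z_{\sigma_{n-1}})+\sum_{n=1}^{N+1}3^{-k_{n-1}}\sum_jp_{n,j}e_{n,j}.$$
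Let $Q_\sigma$ be the norm closure of $x_\sigma(P_\sigma)$. It is convex, and hence weakly closed.

The first two terms of $x_\sigma$ form a convex combination of the points $z_{\sigma_n}$. The last term has norm at most $r/4$. So $Q_\sigma\subseteq A:=2B_X$. For finite $\sigma$, the weight of $z_\sigma$ in the combination is $a_N$, and therefore
$$\|x_\sigma(a,p)-z_\sigma\|\le2(1-a_N)+r/4.\tag{9}$$

For finite $\sigma$, the map $x_\sigma$ is also injective. The choice of the $e_{n,j}$ determines $p$ from $x_\sigma(a,p)$. The differences $z_{\sigma_n}-z_{\sigma_{n-1}}$ are linearly independent by (7), so $a$ is determined too. Thus $x_\sigma$ is a homeomorphism of the compact polytope $P_\sigma$ onto $Q_\sigma$.

*Step 3: continuity.* Let $n<N$. Deleting $a_i$ for $i>n$ and $p_i$ for $i>n+1$ defines a truncation map $P_\sigma\to P_{\sigma_n}$. It is onto. To extend a pair, put $a_{n+1}=a_n$. For $n+2\le i\le N$, put $a_i=0$ and $p_{i,j_i}=1$. If $N<\infty$, choose $p_{N+1}$ arbitrarily. Taking $n=0$ shows that every $P_\sigma$ is nonempty.

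If $(a',p')$ is the truncation of $(a,p)$, then (7) gives
$$|x_\sigma(a,p)-x_{\sigma_n}(a',p')|_w\le2\sum_{i>n}3^{-k_i}\le3^{1-k_{n+1}}.\tag{10}$$
Hence $h(Q_\sigma,Q_{\sigma_n})\le3^{1-k_{n+1}}$, where $h$ is the Hausdorff distance of $|\cdot|_w$.

The map $\sigma\mapsto\lambda_\sigma=\sum_{k\in\sigma}2\cdot3^{-k}$ is a bijection onto the Cantor set. Put $Q(\lambda_\sigma)=Q_\sigma$. If $\sigma$ and $\sigma'$ first differ at $k$, comparing both with their common part below $k$ gives
$$h(Q_\sigma,Q_{\sigma'})\le6\cdot3^{-k}\le6|\lambda_\sigma-\lambda_{\sigma'}|.$$
On each complementary interval $(\alpha,\beta)$ of the Cantor set, put
$$Q((1-t)\alpha+t\beta)=\operatorname{cl}\big((1-t)Q(\alpha)+tQ(\beta)\big).$$
By convexity, the values for $t$ and $t'$ are at $h$-distance at most $|t-t'|\,h(Q(\alpha),Q(\beta))$. So $Q$ is $6$-Lipschitz for $h$ on $[0,1]$. Since $|\cdot|_w$ induces the weak topology on bounded sets, $Q$ is admissible and Hausdorff continuous, and its graph is closed.

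*Step 4: there is no selection.* Suppose that $u$ is a continuous selection of $Q$ on $[0,3^{-l_0}]$ for some integer $l_0\ge0$. For $\sigma\subseteq\{l_0+1,l_0+2,\dots\}$, write $u(\sigma)=u(\lambda_\sigma)$. For finite $\sigma$, let $(a(\sigma),p(\sigma))=x_\sigma^{-1}(u(\sigma))$.

We construct integers $l_0<k_1\le l_1<k_2\le l_2<\cdots$ such that the sets $s_n=\{k_1,\dots,k_n\}$ satisfy
$$a_n(s_n)\ge1-2\sum_{i=1}^n\frac1{m_i}\qquad(n\ge0),\tag{11}$$
$$\|u(\sigma)-y_n\|>r/2\quad\text{whenever }\sigma\cap[1,l_n]=s_n\qquad(n\ge1).\tag{12}$$
For $s_0=\emptyset$, (11) holds because $a_0=1$.

Suppose that $s_n$ and $l_n$ have been chosen. Pick $j$ with $p_{n+1,j}(s_n)\le1/m_{n+1}$. Let $k\to\infty$ through the integers $k>l_n$ congruent to $j$ modulo $m_{n+1}$, and put $s^k=s_n\cup\{k\}$. Then $u(s^k)\to u(s_n)$. By (10) and the continuity of $x_{s_n}^{-1}$, the truncations of $(a(s^k),p(s^k))$ converge to $(a(s_n),p(s_n))$. So (8) gives, for large $k$,
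$$a_{n+1}(s^k)\ge a_n(s^k)-p_{n+1,j}(s^k)\ge a_n(s_n)-\frac2{m_{n+1}}.$$
Take such a $k$ as $k_{n+1}$. Then (11) holds for $n+1$.

In particular $1-a_{n+1}(s_{n+1})\le r/8$. By (9), $\|u(s_{n+1})-z_{s_{n+1}}\|\le r/2$. By (7), it follows that $\|u(s_{n+1})-y_{n+1}\|>r/2$. The complement of a closed ball is weakly open, so this inequality persists near $\lambda_{s_{n+1}}$. Thus (12) holds for $n+1$ if $l_{n+1}$ is large enough.

For $\sigma=\bigcup_ns_n$, (12) gives $\|u(\sigma)-y_n\|>r/2$ for every $n$. This contradicts the density of $(y_n)$.

*Step 5: the problem.* On the metrizable space $A\times[0,1]$, the function
$$\rho(x,\lambda)=\inf_{y\in Q(\lambda)}|x-y|_w\in[0,4]$$
is continuous and convex in $x$. It vanishes exactly when $x\in Q(\lambda)$. Let $\Omega=\{\rho>0\}$.

Given $(x',\lambda')\in\Omega$, choose $y\in Q(\lambda')$. Then $\rho(y,\lambda)<\rho(x,\lambda)$ for all $(x,\lambda)$ near $(x',\lambda')$. A locally finite partition of unity and the convexity of $\rho$ give a continuous $q:\Omega\to A$ with $\rho(q(x,\lambda),\lambda)<\rho(x,\lambda)$. In particular $q(x,\lambda)\ne x$. Put
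$$\kappa(x,\lambda)=x+\tfrac14\rho(x,\lambda)\big(q(x,\lambda)-x\big)\ \text{ on }\Omega,\qquad\kappa(x,\lambda)=x\ \text{ elsewhere}.$$
This map takes values in $A$ and satisfies (1). It is continuous because $\|\kappa(x,\lambda)-x\|\le\rho(x,\lambda)$. The problem generated by $\kappa$ has $S=Q$ and satisfies (i)–(iii). □

We can now state exactly when lower semicontinuity improves to the existence of continuous branches.

**Theorem 4.2** *Consider the assertion that a continuous selection of $S$ passes through every point of the graph of $S$.*

(a) *It holds for all bounded regular problems in $X$ with separable $\Lambda$ and compact solution sets if and only if $X$ is Asplund.*

(b) *It holds for all bounded regular problems in $X$ with separable $\Lambda$ if and only if $X$ is Asplund and has the PCP.*

(c) *It holds for all bounded regular problems in $X$ if and only if $X^*$ is separable and $X$ has the PCP.*

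*In (a) and (b) it is equivalent to consider only $\Lambda=[0,1]$. The equivalences remain true if the assertion is weakened to the existence of one continuous selection. They also remain true if solution maps are replaced by arbitrary admissible maps into $B_X$.*

*Proof* All the sufficiency statements are contained in Theorem 3.1.

If $X$ is not Asplund, Theorem 2.1(b) gives a problem on $[0,1]$ with compact solution sets and no continuous selection. If $X$ is Asplund but lacks the PCP, Theorem 4.1 gives a problem on $[0,1]$ with no continuous selection. If $X$ is nonseparable, the problem in the proof of Theorem 2.1(c) has no continuous selection. These cases cover all the necessity statements, because a separable Asplund space has a separable dual. After scaling, each of these solution maps is an admissible map into $B_X$. □

*Remark 4.1* Van Mill, Pelant and Pol [19] showed that several selection theorems for lsc maps force a metrizable range to be completely metrizable. Particular incomplete convex sets that fail Michael's theorem are also known, see [17, Example 6.2] and [21, Sect. 2]. In view of (F2), Theorem 4.1 is a result of this type. It applies to every Asplund space without the PCP, and gives at once the domain $[0,1]$, convex values and Hausdorff continuity. Trees as in Step 1 are a standard tool for the PCP. The vectors $p_n$ in (8) are what allows the map to be continuous.

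*Remark 4.2* In Theorem 4.1(ii) one cannot ask that $S$ be usc with compact values. In that case $S([0,1])$ is compact. By [7], it lies in $J(B_R)$ for an injective bounded linear operator $J$ from a reflexive space $R$ into $X$. As $J$ is a weak homeomorphism of $B_R$ onto its image, Theorem 3.1 applies to $J^{-1}\circ S$ and gives continuous selections of $S$. This argument works in every Banach space $X$.

## 5 Particular cases

### 5.1 Quasivariational inequalities

For $T:X\times\Lambda\to X^*$, the inequality studied in [3, Sect. 5.1] is

(QVI) Find $\bar x\in K(\bar x,\lambda)$ with $\langle T(y,\lambda),y-\bar x\rangle\ge0$ for every $y\in K(\bar x,\lambda)$.

No assumption on $T$ alone removes the obstruction of Sect. 4.

**Corollary 5.1** *Let $X$ be an Asplund space without the PCP. There are a closed bounded convex set $A$ and a continuous single-valued $K:A\times[0,1]\to A$ with the following property. For every $T$, the solution map of (QVI) is admissible and Hausdorff continuous, but has no continuous selection.*

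*Proof* Take $A$ and $K$ from Theorem 4.1. If $\bar x\in K(\bar x,\lambda)$, the only test point is $y=\bar x$. So the solution set of (QVI) is $E(\lambda)$, which is the set $Q(\lambda)$ constructed there. □

### 5.2 Classical Banach spaces

Reflexive spaces are Asplund and have the PCP. The space $c_0$ has a separable dual and lacks the PCP. The James tree space [14] is separable, contains no copy of $\ell_1$ and has a nonseparable dual. Theorems 2.1 and 4.2 therefore give the following.

**Corollary 5.2** *For bounded regular problems the following hold.*

(i) *In $\ell_p$ and $L_p[0,1]$, $1<p<\infty$, every solution lies on a continuous selection.*

(ii) *In a nonseparable Hilbert space the same is true when $\Lambda$ is separable. For general metrizable $\Lambda$, even approximation along nets can fail.*

(iii) *In $c_0$, approximation along nets always holds, but continuous selections on $[0,1]$ need not exist.*

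(iv) *In the James tree space, approximation along subsequences always holds, but approximation along whole sequences can fail.*

(v) *In $\ell_1$, $L_1[0,1]$ and $C[0,1]$, even approximation along subsequences can fail.*

*Remark 5.1* The Radon–Nikodým property of $X$ implies the PCP, and that of $X^*$ is equivalent to $X$ being Asplund. So the assertion of Theorem 4.2(b) holds whenever $X$ and $X^*$ both have this property. The long James space [8] is an example that is neither separable nor reflexive.
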